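# Consistent comparison of continuous curves and surfaces under unknown designs: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for the equality of regression functions are usually proved consistent under smoothness assumptions. The weakest possible assumption is determined in the following setting. Under the null hypothesis, the common function lies in a given class $\mathcal G$ of continuous functions on $[0,1]^d$. The groups have unknown and possibly different designs, the responses have finite variance, and the alternative regression functions are unrestricted. A test with pointwise asymptotic level that is consistent against every fixed alternative exists if and only if $\mathcal G$ is a countable union of uniformly bounded "small" classes. If the designs are those with a density in $L_p$ for some $p>1$, small means totally bounded in $L_1$. If all densities are allowed, it means Glivenko–Cantelli for the uniform law. If all designs are allowed and $\mathcal G$ is a Borel class, it means Glivenko–Cantelli for every law. Whenever the condition holds, a B-spline test is valid and consistent. For continuous functions in the Sobolev space $H^s$, every $s>0$ suffices in the first setting, while $s>d/2$ is necessary and sufficient in the other two.

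*Keywords:* Comparison of regression functions, Consistency, B-splines, Glivenko–Cantelli classes

## 1. Introduction

A basic requirement of a test comparing regression curves is that it eventually detects any fixed difference between them. Zhao, Bakoyannis, Lourens and Tu [1] proved this for an $L_2$ test based on B-splines. Their theorem concerns two bounded curves with bounded derivatives, samples of comparable size, and sub-exponential errors that are independent of the covariate. It assumes that the wild bootstrap has the correct asymptotic level, and its proof uses one covariate law for both groups. Smoothness cannot simply be dropped when the designs differ, because fine oscillations of a common curve can then imitate a difference between curves. This raises the question of how much regularity is really needed.

We answer the question for classes of continuous null functions, with pointwise level and unrestricted alternatives. Theorem 1 gives a test whose level and consistency are both proved, for any fixed number of groups and any dimension, with finite variance as the only moment condition. Theorem 2 shows that its condition on the regression class cannot be weakened for any test. The condition depends on which designs are allowed. In particular, it changes abruptly when the design densities are integrable but need not have an integrable power above one.

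## 2. Existing results on consistent comparison

### 2.1. Sufficient conditions

Dette and Neumeyer [2] studied kernel tests and their wild bootstrap versions under differentiability assumptions. One of their statistics compares pooled and separate residual variances, and ours has the same form. Lavergne [3] and Srihera and Stute [4] also allow unequal designs. Sun and Dubey [5] recently accommodated general learning methods, subject to rate conditions on the estimated regression function and group propensity. These papers give sufficient conditions for particular tests.

### 2.2. Impossibility results and topological criteria

Shah and Peters [6] showed that conditional independence cannot be tested nontrivially with uniform level. Boeken et al. [7] used Baire's theorem to exclude pointwise consistent finite-precision tests, and gave a sufficient equicontinuity condition. Sutherland [8] proved impossibility for tests with only pointwise asymptotic level. That is the closest precedent for Theorem 2, and the form of our negative conclusion follows it. We determine, for the comparison of regression functions, exactly which classes escape such a conclusion.

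There are also general topological criteria for the existence of consistent tests. Dembo and Peres [9] showed that separation by $F_\sigma$ sets is sufficient, and that it is necessary for laws with densities in $L_p$, $p>1$. Ermakov [10] and Boeken et al. [7] give further criteria. These are conditions on sets of probability laws, whereas ours are conditions on the regression class. Our first design setting is close to the framework of [9]. Our second lies outside its integrability assumption.

### 2.3. Related ideas

Total boundedness characterizes learnability under a fixed design [11], but need not suffice under an unknown one [12]. Theorem 2 exhibits a similar gap for testing. Choosing a model by Rademacher averages is an idea of Koltchinskii [13]. Replacing a design by the empirical law of a large hidden sample is a familiar device in distribution-free inference [14]. The last step in the proof of Theorem 2 is the reduction used for covering analytic sets by closed sets [15].

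## 3. Curve and surface comparison with unknown designs

### 3.1. Model and hypotheses

Let $\mathcal X=[0,1]^d$ and fix $I\ge2$. We observe independent samples, the $i$th consisting of i.i.d. pairs with
$$Y_{ij}=g_i(X_{ij})+e_{ij},\qquad E(e_{ij}\mid X_{ij})=0,\qquad j=1,\dots,n_i .$$
The law $\mu_i$ of $X_{ij}$ is the *design* of group $i$. Put $N=\sum_i n_i$ and $n=\min_i n_i$. Limits are taken along any fixed sequence of sample sizes with $n\to\infty$.

A nonempty class $\mathcal G\subset C(\mathcal X)$ and a nonempty set $\mathcal M$ of designs are given. We consider only laws with $\mu_i\in\mathcal M$ and $EY_{ij}^2<\infty$, and we test

- $H_0$: for some $g\in\mathcal G$, $g_i=g$ holds $\mu_i$-a.e. for every $i$, against
- $H_1$: for some $i\ne i'$, $g_i\ne g_{i'}$ on a set of positive $\mu_i\wedge\mu_{i'}$ measure.

Here $\mu_i\wedge\mu_{i'}$ is the common part of the two designs. A test is a sequence of Borel functions $\phi_N$ of the data with values in $[0,1]$. Its power function is $\pi_N(P)=E_P\phi_N$, and it has *level* $\alpha$ if $\limsup_N\pi_N(P)\le\alpha$ for each $P$ in $H_0$. We call $\mathcal G$ *testable* if some test has level $\alpha<1$ and satisfies $\pi_N(Q)\to1$ for each $Q$ in $H_1$.

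We treat two kinds of design families.

**D1.** $\mathcal M$ contains every Lebesgue density bounded by 2. Each member has a density in $L_p$ for some $p>1$, which may depend on the member.

**D2.** $\mathcal M$ is closed under countable mixtures, and $\mu\ll\nu\in\mathcal M$ implies $\mu\in\mathcal M$.

The family of all densities and the family of all designs both satisfy D2.

Write $\mu h=\int h\,d\mu$. A uniformly bounded class $\mathcal H$ is *$\mu$-Glivenko–Cantelli* ($\mu$-GC) if
$$E\sup_{h\in\mathcal H}\Big|\frac1M\sum_{j=1}^Mh(\xi_j)-\mu h\Big|\to0\qquad\text{for i.i.d. }\xi_j\sim\mu .$$
A uniformly bounded class $\mathcal H\subset C(\mathcal X)$ is *small* if

- under D1, it is totally bounded in $L_1(dx)$;
- under D2, it is $\mu$-GC for every $\mu\in\mathcal M$.

For the family of all densities, it is enough to check the uniform law (Lemma 1 in Appendix B).

### 3.2. Test statistic and comparison procedure

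Suppose that $\mathcal G\subset\bigcup_m\mathcal G_m$ with each $\mathcal G_m$ small. Finite unions of small classes are small. We may therefore assume that the $\mathcal G_m$ increase, contain $0$, and are bounded by $m$.

Let $B_1,\dots,B_K$ be the tensor-product B-splines of a fixed order with knot spacing $2^{-k}$. They are nonnegative and sum to one. Let $\mathcal S(k,L)$ consist of their linear combinations with coefficients in $[-L,L]$. Any continuous function bounded by $L$ is a uniform limit of members of $\mathcal S(k,L)$ as $k\to\infty$: take as the coefficient of $B_l$ its value at a point in the support of $B_l$.

Write $\mathbb P_i$ for the empirical measure of group $i$. Given $k=k_N$ and a threshold $t_N>0$, the procedure is as follows.

*Step 1:* Put $L=\lceil\log n\rceil$ and $\mathcal S_N=\mathcal S(k,L)$. Fit each group separately by least squares over $\mathcal S_N$.

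*Step 2:* Under D1, set $\mathcal H_N=\mathcal S_N$ and go to Step 4. Under D2, draw independent wild bootstrap signs $V_{ij}=\pm1$ with equal probabilities, and compute
$$W_m=\sum_{i=1}^I\sup_{g\in\mathcal G_m}\Big|\frac1{n_i}\sum_{j=1}^{n_i}V_{ij}g(X_{ij})\Big| .$$

*Step 3:* Let $\hat m$ be the largest $m\le L$ with $W_m\le m^{-2}$, or $1$ if there is none. Set $\mathcal H_N=\mathcal G_{\hat m}$.

*Step 4:* Reject $H_0$ if $T_N>t_N$, where
$$T_N=\inf_{h\in\mathcal H_N}\sum_{i=1}^I\mathbb P_i\{Y-h(X)\}^2-\sum_{i=1}^I\inf_{s\in\mathcal S_N}\mathbb P_i\{Y-s(X)\}^2 .$$

The signs are used to choose the null model, and the threshold is deterministic. Thus under D2 we need no rate for estimating the common function.

### 3.3. Consistency against fixed alternatives

Under D1, put
$$\epsilon_m(k)=\sup_{g\in\mathcal G_m}\ \inf_{s\in\mathcal S(k,m)}\|g-s\|_1,\qquad \omega_k=\sum_{m\ge1}2^{-m}\min\{1,\epsilon_m(k)\}.$$
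Total boundedness gives $\epsilon_m(k)\to0$ for each $m$, and so $\omega_k\to0$. We use the following conditions.

**C1.** The design family satisfies D1 or D2.

**C2.** $\mathcal G$ is covered by countably many small classes.

**C3.** $k_N\to\infty$, $t_N\to0$ and $L^2(K/n)^{1/2}=o(t_N)$. Under D1, also $\omega_{k_N}^{\eta}=o(t_N)$ for every $\eta>0$.

Condition C3 can always be met. Take $K\asymp n^{1/2}$ and $t_N=n^{-1/8}$, and under D1 add $1/\log(1/\omega_{k_N})$ to $t_N$.

**Theorem 1.** *Under C1–C3, the test of Section 3.2 satisfies $\pi_N(P)\to0$ for every $P$ in $H_0$ and $\pi_N(Q)\to1$ for every $Q$ in $H_1$.*

The curves considered in [1] are Lipschitz, so they satisfy C2 for the family of all designs. For those curves, Theorem 1 provides a consistent test without assuming bootstrap validity, independence of errors and covariates, exponential moments, or comparable sample sizes.

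For the converse, recall that $\mathcal G$ is *analytic* if it is a continuous image of a Polish space. Every Borel subset of $C(\mathcal X)$ is analytic.

**Theorem 2.** *Assume C1. Under D2, assume also that $\mathcal G$ is analytic or that one member of $\mathcal M$ dominates all the others. Suppose that C2 fails. Let $(\phi_N)$ be any test with $\limsup_N\pi_N(P)\le\alpha$ at each null law whose errors are standard normal and independent of the covariates. Then for every $\varepsilon>0$ there is a law $Q$ in $H_1$, with bounded regression functions and uniformly sub-Gaussian errors, such that*
$$\limsup_{N\to\infty}\pi_N(Q)\le\alpha+\varepsilon .$$

Under the assumptions of Theorem 2, therefore, **$\mathcal G$ is testable if and only if C2 holds.** The proofs are in Appendices A and B.

## 4. Applications to function classes

For Banach spaces, C2 reduces to a property of the unit ball.

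**Corollary 1.** *Let $\mathcal G$ be a Banach space continuously embedded in $C(\mathcal X)$, with unit ball $U$. Then $\mathcal G$ is testable*

1. *under D1, if and only if $U$ is totally bounded in $L_1(dx)$;*
2. *under all densities, if and only if $U$ is Glivenko–Cantelli for the uniform law;*
3. *under all designs, if and only if every sequence in $U$ has a pointwise convergent subsequence.*

By Rosenthal's theorem [16], part 3 says that a closed linear subspace of $C(\mathcal X)$ is testable under all designs exactly when it contains no isomorphic copy of $\ell_1$.

In Theorem 2, the curves of $Q$ need not belong to $\mathcal G$, and its errors may depend on the covariate. For Sobolev classes the failure occurs without either liberty. Let $H^s$ denote the restrictions to $\mathcal X$ of functions in $H^s(\mathbb R^d)$.

**Proposition 1.** *Let $\mathcal G=H^s\cap C(\mathcal X)$ with $s>0$. Then $\mathcal G$ is testable under D1. Under all densities, or under all designs, it is testable if and only if $s>d/2$. In these two settings with $s\le d/2$, the law $Q$ in Theorem 2 can be chosen so that:*

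- *the design densities are bounded;*
- *within each group, the errors are sub-Gaussian and independent of the covariate;*
- *all $g_i$ belong to $\mathcal G$, and $g_1-g_2$ is a positive constant.*

For surfaces ($d=2$), continuity and one square-integrable derivative thus suffice under bounded design densities, but not under arbitrary densities. Table 1 shows that the three criteria are distinct. Proofs for this section are in Appendix C.

**Table 1:** Existence of a valid and consistent test (Y: yes; N: no)

| Class $\mathcal G$ of continuous functions | D1 | All densities | All designs |
|---|---|---|---|
| Lipschitz | Y | Y | Y |
| Bounded variation, $d=1$ | Y | Y | Y |
| $H^s$, $s>d/2$ | Y | Y | Y |
| Harmonic in the open square, $d=2$ | Y | Y | N |
| $H^s$, $0<s\le d/2$ | Y | N | N |
| All continuous functions | N | N | N |

## 5. Discussion

Derivatives are one way to obtain consistency, but the property that matters is C2. When the design densities have an integrable power above one, any common rate of spline approximation in $L_1$ is enough, however slow. An arbitrary density can concentrate on very small sets while resembling a regular design. The null class must then obey a uniform law of large numbers on each of countably many pieces.

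The results have limits. The level is pointwise, and we make no claim of uniformity over $H_0$. The necessity of C2 in general refers to the full alternative $H_1$, and a narrower alternative may be easier to test against. Our statistic is not the one in [1], and we do not establish the validity of the bootstrap used there. Finally, the procedure requires a cover of $\mathcal G$, and the optimizations over $\mathcal G_m$ may be costly for irregular classes.

## References

[1] S. Zhao, G. Bakoyannis, S. Lourens, W. Tu, Comparison of nonlinear curves and surfaces, Computational Statistics & Data Analysis 150 (2020) 106987.

[2] H. Dette, N. Neumeyer, Nonparametric analysis of covariance, Annals of Statistics 29 (2001) 1361–1400.

[3] P. Lavergne, An equality test across nonparametric regressions, Journal of Econometrics 103 (2001) 307–344.

[4] R. Srihera, W. Stute, Nonparametric comparison of regression functions, Journal of Multivariate Analysis 101 (2010) 2039–2059.

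[5] A. Sun, P. Dubey, Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference, arXiv:2612.25940 (2026).

[6] R. D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Annals of Statistics 48 (2020) 1514–1538.

[7] P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946 (2026).

[8] D. J. Sutherland, Conditional independence is not (quite) pointwise testable, arXiv:2609.24221 (2026).

[9] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Annals of Statistics 22 (1994) 106–117.

[10] M. Ermakov, On consistent hypothesis testing, Journal of Mathematical Sciences 225 (2017) 751–769.

[11] G. M. Benedek, A. Itai, Learnability with respect to fixed distributions, Theoretical Computer Science 86 (1991) 377–389.

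[12] R. M. Dudley, S. R. Kulkarni, T. Richardson, O. Zeitouni, A metric entropy bound is not sufficient for learnability, IEEE Transactions on Information Theory 40 (1994) 883–885.

[13] V. Koltchinskii, Rademacher penalties and structural risk minimization, IEEE Transactions on Information Theory 47 (2001) 1902–1914.

[14] R. F. Barber, Is distribution-free inference possible for binary regression?, Electronic Journal of Statistics 14 (2020) 3487–3524.

[15] S. Solecki, Covering analytic sets by families of closed sets, Journal of Symbolic Logic 59 (1994) 1022–1031.

[16] H. P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, Proceedings of the National Academy of Sciences USA 71 (1974) 2411–2413.

[17] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[18] R. J. Serfling, Approximation Theorems of Mathematical Statistics, Wiley, 1980.

[19] R. van Handel, The universal Glivenko–Cantelli property, Probability Theory and Related Fields 155 (2013) 911–934.

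# Appendices

## A. Proof of Theorem 1

All classes below are separable in the supremum norm, so the suprema are measurable. For i.i.d. $\xi_j\sim\mu$ and independent signs $V_j$, define
$$R_M(\mathcal H,\mu)=E\sup_{h\in\mathcal H}\Big|\frac1M\sum_{j=1}^MV_jh(\xi_j)\Big| .$$
By the symmetrization inequalities [17, Lemma 6.3], a uniformly bounded class is $\mu$-GC if and only if $R_M(\mathcal H,\mu)\to0$.

*Two bounds.* If $E(Z\mid X)=0$, then $\sum_lB_l^2\le1$ and the Cauchy–Schwarz inequality give
$$E\sup_{s\in\mathcal S_N}|\mathbb P_iZs(X)|\le L\sum_{l=1}^K\{EZ^2B_l^2(X)/n_i\}^{1/2}\le L\,(K\,EZ^2/n)^{1/2}.\tag{1}$$

Put $\ell(h)=h(X)^2-2Yh(X)$, and let $P_i$ be the law of group $i$. If $\mathcal H$ is bounded by $m$, then
$$E\sup_{h\in\mathcal H}|(\mathbb P_i-P_i)\ell(h)|\le16m\,R_{n_i}(\mathcal H,\mu_i)+4P_iY^2\mathbf 1(|Y|>m).\tag{2}$$
To see this, replace $Y$ by $Y'=Y\mathbf 1(|Y|\le m)$. This changes $\ell(h)$ by at most $2Y^2\mathbf 1(|Y|>m)$. The map $t\mapsto t^2-2Y't$ vanishes at zero and is $4m$-Lipschitz on $[-m,m]$. Symmetrization and the contraction inequality [17, Theorem 4.12] each contribute a factor of two, which proves (2).

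*The selected class under D2.* Let $w_m=EW_m=\sum_iR_{n_i}(\mathcal G_m,\mu_i)$. For fixed $m$ we have $w_m\to0$, so $\hat m\to\infty$ in probability. Likewise the deterministic index
$$m^*=\max\{m\le L:w_m\le2m^{-2}\}$$
is defined for large $N$ and tends to infinity.

Changing one pair $(X_{ij},V_{ij})$ changes $W_m$ by at most $2m/n_i$. The Efron–Stein inequality gives $\operatorname{Var}W_m\le Im^2/n$, and hence
$$\Pr\{|W_m-w_m|>m^{-2}\text{ for some }m\le L\}\le IL^7/n\to0 .$$
Thus $\hat m\le m^*$ with probability tending to one. For $\mathcal H=\mathcal G_{m^*}$, the right side of (2) is at most $32/m^*+o(1)$. For $\mathcal H=\mathcal S_N$, it is at most $16L^2(K/n)^{1/2}+o(1)$, by (1) with $Z$ a random sign. Under either D1 or D2, therefore,
$$\sup_{h\in\mathcal H_N\cup\mathcal S_N}|(\mathbb P_i-P_i)\ell(h)|=o_p(1).\tag{3}$$

*Null hypothesis.* Let the common function be $g\in\mathcal G_m$. For any $h$ and $s$,
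$$(Y-h)^2-(Y-s)^2=(g-h)^2-(g-s)^2+2e(s-h).$$
So for every $h\in\mathcal H_N$,
$$T_N\le\sum_{i=1}^I\Big\{\mathbb P_i(g-h)^2+2|\mathbb P_ieh|+2\sup_{s\in\mathcal S_N}|\mathbb P_ies|\Big\}.$$
The last term is $o_p(t_N)$ by (1) and C3.

Under D2, we may take $h=g$ with probability tending to one. The first term then vanishes and the second is $O_p(n^{-1/2})$.

Under D1, for large $N$ there is a deterministic $h\in\mathcal S(k,m)\subset\mathcal S_N$ with $\|g-h\|_1\le2^m\omega_k$. The second term is again $O_p(n^{-1/2})$. If $\mu_i$ has a density in $L_p$, then Hölder's inequality and $|g-h|\le2m$ give $\mu_i(g-h)^2=O(\omega_k^{1-1/p})=o(t_N)$.

In both cases $\Pr(T_N>t_N)\to0$.

*Alternative hypothesis.* Continuous functions are dense in $L_2(\mu_i)$. Hence there are deterministic $s_{i,N}\in\mathcal S_N$ with $\mu_i(s_{i,N}-g_i)^2\to0$. Since $P_i\ell(h)=\mu_i(h-g_i)^2-\mu_ig_i^2$, equation (3) yields
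$$T_N\ge\inf_{h\in\mathcal H_N}\sum_i\mu_i(h-g_i)^2-o_p(1)\ge\frac12\int(g_i-g_{i'})^2\,d(\mu_i\wedge\mu_{i'})-o_p(1).$$
The integral is positive for the pair $i,i'$ in $H_1$. As $t_N\to0$, the power tends to one. ∎

## B. Proof of Theorem 2

We write $\nu^a$ for the $a$-fold product of $\nu$.

**Lemma 1.** *If a uniformly bounded class $\mathcal H\subset C(\mathcal X)$ is $\nu$-GC and $\mu\ll\nu$, then it is $\mu$-GC.*

*Proof.* The sequence $MR_M(\mathcal H,\mu)$ is subadditive, so $R(\mu)=\lim_MR_M(\mathcal H,\mu)=\inf_MR_M(\mathcal H,\mu)$ exists. Suppose first that $\nu=\theta\mu+(1-\theta)\mu'$ for a design $\mu'$ and some $\theta>0$. Condition on which observations come from $\mu$, and remove the other summands by Jensen's inequality. This gives $R(\nu)\ge\theta R(\mu)$. Hence $R(\mu)=0$ whenever $d\mu/d\nu$ is bounded. Such $\mu$ are dense in total variation among those with $\mu\ll\nu$, and coupling shows that $R$ is continuous in total variation. ∎

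Partition $\mathcal X$ into dyadic cubes of side $2^{-k}$, and let $A_k(x)$ be the cube containing $x$. For i.i.d. $\xi_j\sim\nu$, define
$$\nu_{M,k}=\frac1M\sum_{j=1}^M\nu\{\,\cdot\mid A_k(\xi_j)\}.$$
Almost surely, these designs are well defined and absolutely continuous with respect to $\nu$.

**Lemma 2.** *Let $\mathcal R$ be a countable family of bounded Borel functions, each defined on a finite power of $\mathcal X$. Almost surely there are integers $k_M$ with the following property. For any $k'_M\ge k_M$, the designs $\nu_M=\nu_{M,k'_M}$ converge weakly to $\nu$, and $\nu_M^a\rho\to\nu^a\rho$ for every $\rho\in\mathcal R$ with $a$ arguments.*

*Proof.* Add a countable dense subset of $C(\mathcal X)$ to $\mathcal R$, so that weak convergence follows from the second assertion. Let $\rho_k$ be the conditional expectation of $\rho$ under $\nu^a$ given the product partition at level $k$. Then
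$$\nu_{M,k}^a\rho=M^{-a}\sum_{j_1,\dots,j_a\le M}\rho_k(\xi_{j_1},\dots,\xi_{j_a}).$$
Tuples with a repeated index contribute $O(1/M)$, uniformly in $k$. Any other tuple has law $\nu^a$, so martingale convergence gives $\rho_k\to\rho$ at that tuple almost surely. Choose $k_M$ so that the error is at most $1/M$ for all $k\ge k_M$, all these finitely many tuples, and the first $M$ members of $\mathcal R$. The average of $\rho$ over tuples of distinct indices tends to $\nu^a\rho$ almost surely, by the strong law for U-statistics [18, Section 5.4]. ∎

Given a reference design $\nu$, let $P(\mu,h)$ be the following law. Group 1 has design $\mu$, and the other groups have design $\nu$. Every group has regression function $h$ and independent standard normal errors. The next lemma passes from such laws to an alternative, for an arbitrary measurable test.

**Lemma 3.** *Fix a test $(\phi_N)$, a design $\nu$ and $C>0$. There is a countable family $\mathcal R$ of bounded nonnegative Borel functions on finite powers of $\mathcal X$ for which the following holds. Let $c\ge1$ and $0<r<1$. Suppose that designs $\mu_0,\nu',\nu_M$ and continuous functions $|h_M|\le C$ satisfy:*

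*(a) $\mu_0\le c\nu$, $\nu'\le c\nu$, $\nu_M\to\nu'$ weakly, and $h_M\to h$ weak-star in $L_\infty(\nu)$;*

*(b) $\limsup_M\nu_M^a\rho\le c^a\nu^a\rho$ for every $\rho\in\mathcal R$ with $a$ arguments;*

*(c) $\liminf_M|\nu_Mh_M-\nu'h|>0$.*

*Put $\mu_M=(1-r)\mu_0+r\nu_M$ and $P^M=P(\mu_M,h_M)$. Along a subsequence, $P^M$ converges weakly in each group to a law $Q$, and $\pi_N(P^M)\to\pi_N(Q)$ for every $N$. Under $Q$, group 1 has design $\mu'=(1-r)\mu_0+r\nu'$, the other groups have design $\nu$, and $g_1\ne g_2$ on a set of positive $\mu'\wedge\nu$ measure. The conditional densities of the response are at most $\gamma(y)=\exp(C|y|-y^2/2)$.*

*Proof.* Let $\Gamma(dy)=\gamma(y)\,dy$, a finite measure. For each $N$ and $l$, choose a continuous $[0,1]$-valued function $\phi_{N,l}$ with
$$\int|\phi_N-\phi_{N,l}|\,d(\nu\otimes\Gamma)^N\le1/l .$$
Define $\rho_{N,l}(x)=\int|\phi_N-\phi_{N,l}|(x,y)\,\Gamma^N(dy)$ on $\mathcal X^N$. Let $\mathcal R$ consist of all functions obtained from the $\rho_{N,l}$ by integrating out some coordinates under $\nu$.

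The $N(t,1)$ density is at most $\gamma$ when $|t|\le C$. Hence $P^M_1\le\mu_M\otimes\Gamma$ and $P_i^M\le\nu\otimes\Gamma$ for $i\ge2$. These laws are tight, so we may pass to a subsequence with weak limits $Q_i$. The limits have the stated designs, and they satisfy $Q_1\le\mu'\otimes\Gamma$ and $Q_i\le\nu\otimes\Gamma$ for $i\ge2$.

The envelope also makes $Y$ uniformly integrable. For continuous $u$ we therefore have $E_{Q_2}\{Yu(X)\}=\lim\nu(h_Mu)=\nu(hu)$, so $g_2=h$. Similarly $\mu'g_1=\lim\mu_Mh_M$. Since $\mu_0h_M\to\mu_0h$,
$$\mu'(g_1-g_2)=r\lim_M(\nu_Mh_M-\nu'h)\ne0 .$$
Because $\mu'\le c\nu$, the two functions differ on a set of positive $\mu'\wedge\nu$ measure.

Finally, fix $N$. Use $\mu_M\le c\nu+\nu_M$ and expand the $n_1$-fold product. By (b),
$$\limsup_ME_{P^M}|\phi_N-\phi_{N,l}|\le\limsup_M\int\rho_{N,l}\,d\{(c\nu+\nu_M)^{n_1}\otimes\nu^{N-n_1}\}\le(2c)^{n_1}/l .$$
Also $E_Q|\phi_N-\phi_{N,l}|\le c^{n_1}/l$. Weak convergence gives $E_{P^M}\phi_{N,l}\to E_Q\phi_{N,l}$. Letting $l\to\infty$ completes the proof. ∎

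We now prove Theorem 2 by contraposition. Fix the test and $\varepsilon$, and suppose that no law $Q$ as in the theorem exists. We derive C2.

*Step 1: a countable decomposition.* Under D1, let $\nu$ be Lebesgue measure and $\mathcal F$ the set of densities bounded by 2. Under D2, let $\nu$ be any member of $\mathcal M$ and $\mathcal F$ the set of all $\nu$-densities. In both cases $\mathcal F$ is convex, complete and separable in $L_1(\nu)$. Choose a dense sequence $(f_l)$ of bounded members.

For $g\in\mathcal G$, consider the sets
$$F_m(g)=\{f\in\mathcal F:\ \pi_N\{P(f\nu,g)\}\le\alpha+\varepsilon\text{ for all }N\ge m\}.$$
They are closed and increasing, and the level assumption shows that they cover $\mathcal F$. By Baire's theorem, one of them has interior. Hence $\mathcal G$ is the union over $l\ge1$ and $m\ge2$ of the classes
$$\mathcal G_{l,m}=\big\{g\in\mathcal G:\ \|g\|_\infty\le m,\ \ f\in F_m(g)\text{ for all }f\in\mathcal F\text{ with }\|f-f_l\|_{L_1(\nu)}\le2/m\big\}.$$

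Fix $l$ and $m$, and take $\mu_0=f_l\nu$, $r=1/m$ and $C=m$ in Lemma 3. Suppose that some $h_M\in\mathcal G_{l,m}$ and some designs $\nu_M$ with densities in $\mathcal F$ satisfy (a)–(c). The density of $\mu_M$ is within $2/m$ of $f_l$, so $\pi_N(P^M)\le\alpha+\varepsilon$ for all $M$ and all $N\ge m$. Lemma 3 then gives an alternative with $\pi_N(Q)\le\alpha+\varepsilon$ for all $N\ge m$. Its designs belong to $\mathcal M$, by D1 and the convexity of $\mathcal F$, or by D2. The envelope $\gamma$ makes its regression functions bounded and its errors uniformly sub-Gaussian. This is excluded by assumption, so **no such sequences exist**.

*Step 2: under D1, each $\mathcal G_{l,m}$ is totally bounded in $L_1$.* Otherwise it contains a sequence $(h_M)$ with pairwise distances greater than some $2\delta>0$. After passing to a subsequence, $h_M\to h$ weak-star and $\|h_M-h\|_1\ge\delta$. Put
$$v_M=\operatorname{sgn}(h_M-h),\qquad u_M=1+\tfrac14(v_M-\nu v_M),\qquad\nu_M=u_M\nu .$$
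Then $u_M$ is a density with values in $[1/2,3/2]$. Along a further subsequence, $u_M\to u$ weak-star. With $\nu'=u\nu$ and $c=2$, conditions (a) and (b) hold. Moreover,
$$\nu_Mh_M-\nu'h=\tfrac14\|h_M-h\|_1+\big(1-\tfrac14\nu v_M\big)\,\nu(h_M-h)+\nu\{h(u_M-u)\}\ge\tfrac14\delta-o(1).$$
So (c) holds as well, contrary to Step 1. This proves C2 under D1.

*Step 3: under D2, each $\mathcal G_{l,m}$ is $\nu$-GC.* Suppose not. Let $\xi_j\sim\nu$ be i.i.d. and put
$$Z_M=\sup_{h\in\mathcal G_{l,m}}\Big|\frac1M\sum_{j\le M}h(\xi_j)-\nu h\Big| .$$
The $Z_M$ are bounded and do not tend to zero in mean. Hence $\limsup Z_M>0$ with positive probability. Fix a realization for which this holds and for which Lemma 2 applies to the family $\mathcal R$ of Lemma 3.

Along a subsequence, choose $h_M\in\mathcal G_{l,m}$ with $|M^{-1}\sum_jh_M(\xi_j)-\nu h_M|\ge2\delta>0$. Each $h_M$ is uniformly continuous. We can therefore choose $k_M'\ge k_M$ so large that $\nu_M=\nu_{M,k_M'}$ satisfies
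$$|\nu_Mh_M-\nu h_M|\ge\delta .$$
Pass to a further subsequence along which $h_M\to h$ weak-star, so that $\nu h_M\to\nu h$. Conditions (a)–(c) hold with $\nu'=\nu$ and $c=\max\{1,\|f_l\|_\infty\}$, contrary to Step 1.

We have shown that, for every $\nu\in\mathcal M$, the class $\mathcal G$ is a countable union of uniformly bounded $\nu$-GC classes. If one $\nu$ dominates $\mathcal M$, Lemma 1 now gives C2.

*Step 4: one cover for all designs.* Let $\mathcal G$ be the image of a Polish space $\mathcal Z$ under a continuous map into $C(\mathcal X)$. Let $(U_j)$ be a countable base of $\mathcal Z$. Define $O$ as the union of those $U_j$ whose images are covered by countably many small classes. The image of $O$ has such a cover too, so it suffices to show that the closed set $F=\mathcal Z\setminus O$ is empty.

Suppose that it is not. For each $U_j$ meeting $F$, the image $\mathcal K_j$ of $U_j\cap F$ is not small, since otherwise $U_j\subset O$. If $\mathcal K_j$ is uniformly bounded, choose $\lambda_j\in\mathcal M$ for which it is not GC. Otherwise choose any $\lambda_j\in\mathcal M$. Let $\nu\in\mathcal M$ be a mixture of the $\lambda_j$ with positive weights.

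By Step 3, countably many uniformly bounded $\nu$-GC classes cover $\mathcal G$. Their closures in the supremum norm have the same properties, and the preimages of these closures are closed and cover $F$. Baire's theorem in $F$ shows that one closure contains some $\mathcal K_j$. Then $\mathcal K_j$ is uniformly bounded and, by Lemma 1, is $\lambda_j$-GC. This contradiction proves C2. ∎

## C. Proofs for Section 4

### C.1. Corollary 1

If $U$ is small, its integer multiples give C2. Conversely, suppose that C2 holds, and replace the small classes by their closures in the supremum norm. By Baire's theorem in $\mathcal G$, one of them contains a ball. Translation and scaling preserve smallness, so $U$ is small.

Parts 1 and 2 now follow from Theorems 1 and 2 and Lemma 1. If $\mathcal G$ is testable under all designs, it is testable under $\{\mu:\mu\ll\nu\}$ for every $\nu$. The dominated case of Theorem 2 then shows that $U$ is $\nu$-GC for every $\nu$. Theorem 1 gives the converse. It remains to identify this property with the one in part 3.

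Call a sequence $(u_j)$ *independent* if there are levels $a<b$ such that, for all disjoint finite index sets $S$ and $S'$, some $x$ satisfies $u_j(x)<a$ for $j\in S$ and $u_j(x)>b$ for $j\in S'$. Call it *$\sigma$-independent* if this holds for infinite index sets as well. We use two known results.

- Every uniformly bounded sequence of functions has a pointwise convergent subsequence or an independent subsequence [16].
- A separable, uniformly bounded class of Borel functions on $\mathcal X$ is GC for every law if and only if it is totally bounded in $L_1(\mu)$ for every $\mu$. This holds if and only if it contains no $\sigma$-independent sequence [19, Theorem 1.3].

If every sequence in $U$ has a pointwise convergent subsequence, dominated convergence makes $U$ totally bounded in every $L_1(\mu)$. Otherwise $U$ contains an independent sequence. By continuity and the compactness of $\mathcal X$, that sequence is $\sigma$-independent at any levels $a<a'<b'<b$. This proves part 3. ∎

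### C.2. Proposition 1

Give $\mathcal G$ the complete norm $\|g\|=\|g\|_{H^s}+\|g\|_\infty$. The embedding of $H^s$ is compact into $L_1$ for $s>0$, and into $C(\mathcal X)$ for $s>d/2$. Corollary 1 gives the positive assertions.

Now let $s\le d/2$. Choose a smooth function $0\le\chi\le1$ that is supported in the unit ball and equals one near zero. Put
$$b_J(x)=J^{-1}\sum_{j=J+1}^{2J}\chi(2^jx).$$
Then $0\le b_J\le1$, $b_J=1$ near zero, and $b_J$ vanishes for $|x|>2^{-J}$. Since $|\hat\chi(\zeta)|\lesssim(1+|\zeta|)^{-2d}$,
$$J|\hat b_J(\zeta)|\lesssim\sum_{j=1}^{2J}\frac{2^{jd}}{(2^j+|\zeta|)^{2d}}\lesssim\begin{cases}(1+|\zeta|)^{-d},&|\zeta|\le4^J,\\ 4^{Jd}|\zeta|^{-2d},&|\zeta|>4^J.\end{cases}$$
It follows that $\|b_J\|_{H^s}^2\lesssim\int(1+|\zeta|)^d|\hat b_J(\zeta)|^2d\zeta\lesssim1/J$.

Let $\nu$ be Lebesgue measure, and apply Baire's theorem as in Step 1 to the product of $\mathcal G$ with the space of all densities. We obtain $m$, $r\in(0,1)$, $g_0\in\mathcal G$ and a bounded density $f_0$ such that
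$$\pi_N\{P(f\nu,g)\}\le\alpha+\varepsilon\quad\text{whenever }N\ge m,\ \|g-g_0\|\le2r,\ \|f-f_0\|_1\le2r.\tag{4}$$

Put $\mu_0=f_0\nu$, and take $\mathcal R$ from Lemma 3 with $C=\|g_0\|_\infty+1$. Apply Lemma 2 with $\mu_0$ in place of $\nu$, and fix a realization with distinct points $\xi_j$. Define $u_M=\sum_{j\le M}b_J(\cdot-\xi_j)$. Here $J=J_M$ is so large that the summands have disjoint supports of total volume at most $1/M$, and $\|u_M\|_{H^s}\le1$. Then choose $k_M'$ so large that $\nu_M$ is concentrated on $\{u_M=1\}$.

Set $h_M=g_0+ru_M$. Conditions (a)–(c) hold with $\nu'=\mu_0$, $h=g_0$ and $c=\max\{1,\|f_0\|_\infty\}$, because $\nu_Mh_M-\mu_0g_0\to r$. The laws $P^M$ satisfy the restrictions in (4), so Lemma 3 gives $\pi_N(Q)\le\alpha+\varepsilon$ for all $N\ge m$.

The weak limit $Q$ is explicit. In group 1, $X\sim\mu_0$ and $Y=g_0(X)+r\beta+e$, where $X$, $\beta\sim\mathrm{Bernoulli}(r)$ and $e\sim N(0,1)$ are independent. In the other groups, $X$ is uniform and $Y=g_0(X)+e$. Thus $g_1=g_0+r^2$ and $g_2=\dots=g_I=g_0$, as required. ∎

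### C.3. Table 1

Testability passes to smaller design families. We apply Corollary 1 to the rows not covered by Proposition 1.

The Arzelà–Ascoli theorem and Helly's selection theorem give part 3 for Lipschitz functions and for continuous functions of bounded variation, respectively.

Harmonic functions bounded by one are equicontinuous on compact subsets of the open square. They therefore have finite bracketing numbers in $L_1(dx)$ and are GC for the uniform law. By the solvability of the Dirichlet problem and the maximum principle, their space is isometric to $C(\partial\mathcal X)$. That space contains $\ell_1$, so part 3 fails.

Finally, the functions $\cos(2\pi jx_1)$ have no subsequence converging in $L_1$, so part 1 fails for $C(\mathcal X)$. ∎
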